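# Mercator Slicing: A Sliced Distance Equivalent to Wasserstein on the Hypersphere

Claude

*Autonomous unpublished manuscript*

## Abstract

Sliced Wasserstein distances compare probability measures on the hypersphere by sorting one-dimensional projections, and recent methods learn the projection directions to make the comparison more discriminative. However, even optimal linear directions control the Wasserstein distance only through a Hölder exponent that decays with the dimension. We remove this barrier by changing the scale on each slice. The resulting Mercator Stereographic Spherical Sliced Wasserstein (MS3W) distance is a rotation-invariant metric, computed by sorting cosine similarities and applying one fixed monotone function. On $\mathbb S^d$ it lies between constant multiples of $W_2/\sqrt d$ and $W_2$ whenever one of the two measures has a density bounded above and below. The other measure is arbitrary. We prove that no monotone rescaling improves the order $\sqrt d$. For two arbitrary measures, MS3W controls $W_2$ with exponent $1/2$ in every dimension. Finally, a data-adaptive choice of directions estimates MS3W with bounded variance and without training.

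## 1 Introduction

Many learning tasks fit a distribution on the hypersphere to a smooth target. Examples include density estimation on the Earth, autoencoders with spherical latent spaces, and self-supervised learning with a uniformity loss. The Wasserstein distance $W_2$ is a natural criterion for these tasks, but it is expensive. This has motivated spherical sliced distances based on great circles [Bonet *et al.*, 2023], parallels [Quellmalz *et al.*, 2024], and the stereographic projection (S3W) [Tran *et al.*, 2024].

Random slices can miss much of the difference between two measures. Adaptive methods therefore reweight the directions [Nguyen and Ho, 2024; Zhang *et al.*, 2025] or draw them from the data [Nguyen *et al.*, 2024]. Most recently, FS3W [Zhang *et al.*, 2026] trains a network to move the directions of S3W, and most of its best results also use random rotations of the projection pole. These works raise a basic question: can a distance computed by sorting be as discriminative as $W_2$ itself?

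For linear slices the answer is negative. Following [Bonnotte, 2013], the sharp Hölder exponents were found in [Carlier *et al.*, 2025; Niles-Weed and Shkrob, 2026; Zighem, 2026]. On a ball of $\mathbb R^d$, even the max-sliced distance controls $W_2$ with exponent at most $2/(d+2)$. The stereographic projection is bi-Lipschitz away from its pole, so this limit applies to FS3W with any network that outputs unit directions. Regular densities do not restore equivalence. For them, the sliced distance behaves like the $\dot H^{-(d+1)/2}$ norm [Park and Slepčev, 2023], whereas $W_2$ behaves like $\dot H^{-1}$ [Peyre, 2018].

The known positive results are of a different kind. Linear comparisons hold near a discrete measure, under conditions on its atoms [Park and Slepčev, 2023; Niles-Weed and Shkrob, 2026]. Linearized optimal transport (see [Letrouit and Mérigot, 2026]) and slicing by optimal potentials [Díaz Martín *et al.*, 2026] require solving a transport problem. Multiscale embeddings approximate $W_1$ with a logarithmic loss [Indyk and Thaper, 2003].

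We show that the distortion of the stereographic projection, usually treated as a defect, gives a way around the barrier. A slice that magnifies the neighborhood of its pole at the right rate sees every scale with the weight that $W_2$ gives it. Our contributions are as follows:

- We introduce MS3W and prove that it is equivalent to $W_2$, with no Hölder or logarithmic loss, between an arbitrary measure and a regular target. To our knowledge, it is the first sliced distance with one-dimensional slices shown to have this property.
- We prove that its distortion is $O(\sqrt d)$, and that this order is optimal among all monotone rescalings of the slices.
- We give a training-free adaptive estimator whose projection complexity grows only logarithmically with $d$.

## 2 Background

This section fixes notation and recalls stereographic slicing. Throughout, $d\ge2$. The symbols $c$, $C$ and $\lesssim$ refer to absolute constants, which in particular do not depend on $d$.

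**Spherical Caps.** Let $\varrho$ be the geodesic distance on $\mathbb S^d$, $\sigma$ the uniform probability measure, and $B(\theta,r)$ the closed cap of radius $r$ about $\theta$. We write
$$V(r)=\sigma(B(\theta,r)),\qquad A(r)=V'(r)\propto\sin^{d-1}r .$$
For $\Lambda\ge1$, a probability measure $\nu$ is **$\Lambda$-regular** if $\Lambda^{-1}\sigma\le\nu\le\Lambda\sigma$. No smoothness is assumed.

**Wasserstein Distance.** For $\mu,\nu\in\mathcal P(\mathbb S^d)$, $W_p^p(\mu,\nu)$ is the minimum of $\int\varrho^p\,d\gamma$ over couplings $\gamma$. On the real line, the optimal coupling matches quantiles.

**Stereographic Slicing.** The projection from a pole $\theta$ is
$$\phi_\theta(x)=\frac{2(x-\langle x,\theta\rangle\theta)}{1-\langle x,\theta\rangle}.$$
S3W applies linear slices to the projected measures, and RI-S3W also averages over the pole [Tran *et al.*, 2024].

## 3 Method

Our starting point is an observation on $\mathbb S^2$. The function $U(\theta)=\int\log(1-\langle x,\theta\rangle)\,d(\mu-\nu)(x)$ solves $(\Delta U)\sigma=\mu-\nu$, so duality gives $W_1\le\int|\nabla U|\,d\sigma$. Moreover, $-2\nabla U(\theta)$ is the difference between the means of the two projected measures. Each slice costs at least the difference of its means, so RI-S3W of order one is at least $(4/\pi)W_1$. A moving pole therefore escapes the Hölder barrier. We now choose the magnification that matches $W_2$ in every dimension.

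**Definition 1 (Profile Slicing).** *Let $g:(0,\pi)\to\mathbb R$ be nondecreasing with $\int g^2A\,dr<\infty$, and put $g_\theta(x)=g(\varrho(\theta,x))$. Define*
$$S_g(\theta)=W_2^2\big((g_\theta)_\#\mu,(g_\theta)_\#\nu\big),\qquad D_g^2(\mu,\nu)=\int S_g\,d\sigma .$$

The profile $g=-\cos$ gives parallel slicing [Quellmalz *et al.*, 2024].

**Definition 2 (MS3W).** *We define $MS3W=D_M$, where*
$$M(r)=\int_{\pi/2}^r w(s)\,ds,\qquad w=\frac1{2\sqrt{V(1-V)}} .\tag{1}$$

Up to a constant, $w^2$ is the weight of [Anderson and Darling, 1952]. On $\mathbb S^2$,
$$M_\theta(x)=-\operatorname{artanh}\langle x,\theta\rangle=-\log\big(\|\phi_\theta(x)\|/2\big),$$
which is the vertical coordinate of the Mercator map, up to sign.

**Theorem 1 (Strong Equivalence).** *Let $\nu$ be $\Lambda$-regular and let $\mu\in\mathcal P(\mathbb S^d)$ be arbitrary. Then*
$$\frac{W_2(\mu,\nu)}{C\Lambda^{3/2}\sqrt d}\;\le\;MS3W(\mu,\nu)\;\le\;C\Lambda^2\,W_2(\mu,\nu).\tag{2}$$
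*If also $\mu\le\Lambda\sigma$, the factor $\sqrt d$ can be omitted.*

Theorem 1 is our main result. It applies to empirical measures and to measures on lower-dimensional sets, with constants independent of the number of atoms. For such measures the $\dot H^{-1}$ norm can be infinite, so (2) does not follow from linearization. All proofs are given in Supplementary Material Section A.

**Theorem 2 (Optimal Distortion).** *Suppose a profile $g$ and constants $0<a_1\le a_2$ satisfy*
$$a_1W_2(\mu,\sigma)\le D_g(\mu,\sigma)\le a_2W_2(\mu,\sigma)\quad\text{for all }\mu\in\mathcal P(\mathbb S^d).$$
*Then $a_2/a_1\ge c\sqrt d$.*

Theorem 2 shows that the dimension dependence in (2) is exact, and that no other profile improves on (1) by more than a constant factor.

**Proposition 1 (Topological Properties).** *MS3W is a rotation-invariant metric on $\mathcal P(\mathbb S^d)$ that embeds isometrically in a Hilbert space. For all $\mu\neq\nu$, with $W=W_2(\mu,\nu)$,*
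$$\frac{W^2}{Cd}\le MS3W(\mu,\nu)\le CW\sqrt{\log(2\pi/W)} .\tag{3}$$

In particular, MS3W metrizes weak convergence, and the exponent $2/(d+2)$ of max-slicing improves to $1/2$. Some hypothesis in Theorem 1 is unavoidable. For $d\ge3$, finite subsets of the $W_2$ space over $\mathbb R^d$ have unbounded Hilbert distortion [Andoni *et al.*, 2018], and these examples can be rescaled into a small cap.

**Monte Carlo Estimation.** Poles close to the data can contribute heavily to MS3W, so we sample them adaptively. Let $Z=\int_0^\pi M^2A\,dr$.

**Definition 3 (Adaptive Pole Fusion).** *Draw independently a prior direction $\xi\sim\sigma$, a data point $x\sim(\mu+\nu)/2$, and an angle $r$ with density $M^2A/Z$. Output*
$$\theta=\cos r\;x+\sin r\;\frac{\xi-\langle\xi,x\rangle x}{\|\xi-\langle\xi,x\rangle x\|}.$$
*This direction has density $q(\theta)=\frac1{2Z}\int M_\theta^2\,d(\mu+\nu)$ with respect to $\sigma$. For $L$ independent draws, set*
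$$\widehat{MS3W}{}^2=\frac1L\sum_{\ell=1}^L\frac{S_M(\theta_\ell)}{q(\theta_\ell)} .\tag{4}$$

**Proposition 2 (Projection Complexity).** *The estimator (4) is unbiased, and each summand lies in $[0,C(\log d)/d]$. If $\nu$ is $\Lambda$-regular and $\mu\ne\nu$, then*
$$\mathbb E\left(\frac{\widehat{MS3W}{}^2}{MS3W^2}-1\right)^2\le\frac{C\Lambda^3\log d}{L\,W_2^2(\mu,\nu)} .$$
*If in addition $d\ge4$ and $\mu$ has an atom, uniform sampling of $\theta$ has infinite variance.*

Proposition 2 gives adaptivity a precise role. The profile makes the distance discriminative, and the adaptive directions make it cheap to estimate.

## 4 Implementation Details

For two clouds of $n$ points, each slice computes the inner products with $\theta$, sorts them, and applies $M\circ\arccos$. The weight $q(\theta)$ comes from the second moments of the same numbers. When $\nu=\sigma$, every target slice has the quantile function $M\circ V^{-1}$, so the target need not be sampled.

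**Computation Complexity.** The profile and the law of $r$ depend only on $d$ and can be tabulated once. Counting their evaluation as one operation, (4) costs $\mathcal O(Ln(d+\log n))$, as ordinary slicing does. It uses no rotation matrices and no training iterations.

## 5 Consequences for Learning Tasks

We report no numerical experiments. The four main tasks in [Zhang *et al.*, 2026] use a uniform target or a mixture of von Mises–Fisher laws. All of these targets are regular, although $\Lambda$ can be exponentially large in the concentration parameter.

**Approximate Minimizers.** Suppose $\mu^*$ minimizes $MS3W(\cdot,\nu)$ over an arbitrary model class $\mathcal M$. Applying (2) twice gives
$$W_2(\mu^*,\nu)\le C\Lambda^{7/2}\sqrt d\,\inf_{\mu\in\mathcal M}W_2(\mu,\nu).$$

**Sample Complexity.** Replacing $\nu$ by an empirical measure $\hat\nu_n$ changes MS3W by at most $C\Lambda^2W_2(\hat\nu_n,\nu)$. For fixed $d$ and $\Lambda$, the distance $MS3W(\hat\nu_n,\nu)$ has the same order as $W_2(\hat\nu_n,\nu)$. MS3W therefore gives up the parametric rate of linear slicing, as any distance satisfying (2) must.

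## 6 Conclusion

One fixed rescaling of the slices makes a sliced distance equivalent to $W_2$ against regular targets, with the optimal distortion $\sqrt d$. It remains open whether slices of other shapes can avoid this factor, and how far the regularity of the target can be weakened.

## References

[Anderson and Darling, 1952] T. W. Anderson and D. A. Darling. Asymptotic theory of certain "goodness of fit" criteria based on stochastic processes. *Ann. Math. Statist.*, 23, 1952.

[Andoni *et al.*, 2018] A. Andoni, A. Naor, and O. Neiman. Snowflake universality of Wasserstein spaces. *Ann. Sci. Éc. Norm. Supér.*, 51, 2018.

[Bobkov and Ledoux, 2019] S. Bobkov and M. Ledoux. One-dimensional empirical measures, order statistics, and Kantorovich transport distances. *Mem. Amer. Math. Soc.*, 261, 2019.

[Bołbotowski and Bouchitté, 2025] K. Bołbotowski and G. Bouchitté. Sharp inequalities between Zolotarev and Wasserstein distances in $\mathcal P_2(\mathbb R^d)$. Preprint, 2025.

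[Bonet *et al.*, 2023] C. Bonet, P. Berg, N. Courty, F. Septier, L. Drumetz, and M.-T. Pham. Spherical sliced-Wasserstein. In *ICLR*, 2023.

[Bonnotte, 2013] N. Bonnotte. *Unidimensional and evolution methods for optimal transportation*. PhD thesis, Université Paris-Sud, 2013.

[Carlier *et al.*, 2025] G. Carlier, A. Figalli, Q. Mérigot, and Y. Wang. Sharp comparisons between sliced and standard 1-Wasserstein distances. Preprint, 2025.

[Cheeger and Yau, 1981] J. Cheeger and S.-T. Yau. A lower bound for the heat kernel. *Comm. Pure Appl. Math.*, 34, 1981.

[Díaz Martín *et al.*, 2026] R. Díaz Martín, X. Liu, M. Thorpe, and S. Kolouri. Sandwich slice: Optimal transport potentials are optimal generalized slicers. arXiv:2609.05700, 2026.

[Indyk and Thaper, 2003] P. Indyk and N. Thaper. Fast image retrieval via embeddings. In *Workshop on Statistical and Computational Theories of Vision*, 2003.

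[Letrouit and Mérigot, 2026] C. Letrouit and Q. Mérigot. Embedding large subsets of Wasserstein spaces into Banach spaces. arXiv:2610.12029, 2026.

[Luise and Savaré, 2021] G. Luise and G. Savaré. Contraction and regularizing properties of heat flows in metric measure spaces. *Discrete Contin. Dyn. Syst. S*, 14, 2021.

[McCann, 2001] R. J. McCann. Polar factorization of maps on Riemannian manifolds. *Geom. Funct. Anal.*, 11, 2001.

[Nguyen and Ho, 2024] K. Nguyen and N. Ho. Energy-based sliced Wasserstein distance. *NeurIPS*, 36, 2024.

[Nguyen *et al.*, 2024] K. Nguyen, S. Zhang, T. Le, and N. Ho. Sliced Wasserstein with random-path projecting directions. In *ICML*, 2024.

[Niles-Weed and Shkrob, 2026] J. Niles-Weed and J. Shkrob. Nearly sharp comparison results for sliced and max-sliced Wasserstein distances. arXiv:2608.13374, 2026.

[Park and Slepčev, 2023] S. Park and D. Slepčev. Geometry and analytic properties of the sliced Wasserstein space. arXiv:2311.05134, 2023.

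[Peyre, 2018] R. Peyre. Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance. *ESAIM Control Optim. Calc. Var.*, 24, 2018.

[Quellmalz *et al.*, 2024] M. Quellmalz, L. Buecher, and G. Steidl. Parallelly sliced optimal transport on spheres and on the rotation group. arXiv:2401.16896, 2024.

[Szegő, 1975] G. Szegő. *Orthogonal Polynomials*. AMS, fourth edition, 1975.

[Tran *et al.*, 2024] H. Tran, Y. Bai, A. Kothapalli, A. Shahbazi, X. Liu, R. Díaz Martín, and S. Kolouri. Stereographic spherical sliced Wasserstein distances. In *ICML*, 2024.

[Zhang *et al.*, 2025] H. Zhang, S. Chen, L. Luo, and J. Yang. Towards better spherical sliced-Wasserstein distance learning with data-adaptive discriminative projection direction. In *AAAI*, 2025.

[Zhang *et al.*, 2026] H. Zhang, J. Qian, L. Luo, and J. Yang. Neural projection fusion for sliced Wasserstein on the hypersphere. 2026.

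[Zighem, 2026] A. Zighem. Sharp comparisons of Wasserstein distances with their sliced variants. arXiv:2612.02888, 2026.

# Supplementary Material

## A Proofs

We write $W=W_2(\mu,\nu)$ and $D=MS3W(\mu,\nu)$. Norms are taken with respect to $\sigma$. Both halves of Theorem 1 pass through the relative errors of caps, penalized quadratically when small and linearly when large.

### A.1 Preliminaries

**Cap volumes.** Put $b=V/A$. On $(0,\pi/2)$, the function $b$ is increasing and
$$\frac{\sin r}{d}\le b(r)\le\min\Big\{\frac{\tan r}d,\ \frac C{\sqrt d},\ r\Big\}.\tag{5}$$
The two trigonometric bounds follow from $\int_0^r\sin^{d-1}s\cos s\,ds=(\sin^dr)/d$. The rest follows from $b(r)=\int_0^r(\cos s-\cot r\sin s)^{d-1}ds$.

Since $A/r^{d-1}$ decreases and $(\log V)'=1/b\ge d\cot r$, we have
$$\frac{V}{r^d}\ \text{decreases on }(0,\pi],\qquad \frac V{\sin^dr}\ \text{increases on }(0,\tfrac\pi2],\qquad \frac V{r^{3d/4}}\ \text{increases on }(0,\tfrac\pi4].\tag{6}$$

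On $(0,\pi/2]$ we have $\frac12V^{-1/2}\le w\le V^{-1/2}$. Hence, for $r,R\le\pi/2$,
$$\int_0^rV\,dM\le\int_0^r b\,V^{-1/2}\,dV\le2b(r)\sqrt{V(r)},\tag{7}$$
$$\frac12\int_0^R(M(R)-M)^2A\,dr=\iint_{s<r\le R}V(s)\,dM(s)\,dM(r)\le2\int_0^Rb\le R^2.\tag{8}$$
Taking $R=\pi/2$ and using (5) gives $Z\lesssim(\log d)/d$.

**Slices.** Fix a pole $\theta$ such that neither measure charges $\pm\theta$. Set
$$F(r)=\mu(B(\theta,r)),\qquad H(r)=\nu(B(\theta,r)),\qquad f_r(\theta)=\frac{F(r)-H(r)}{V(r)}.$$
Let $X=F^{-1}(U)$ and $Y=H^{-1}(U)$, with $U$ uniform on $(0,1)$. For every profile, $S_g=\mathbb E(g(X)-g(Y))^2$. In particular, $D_{g_1+g_2}\le D_{g_1}+D_{g_2}$.

Writing the square as a double integral gives, for continuous $g$, the classical formula (see [Bobkov and Ledoux, 2019])
$$S_g=2\iint_{s\le r}\big[(F(s)-H(r))_++(H(s)-F(r))_+\big]\,dg(s)\,dg(r).\tag{9}$$
For left-continuous $g$, it holds with "$\le$".

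Finally, let $\Phi(z)=z^2/(1+|z|)$. This function is convex, and it lies between $\frac12\min\{z^2,|z|\}$ and $\min\{z^2,|z|\}$.

### A.2 Lower Bound in Theorem 1

**Lemma 1.** *If $\nu\le\Lambda\sigma$, then $\int_0^\pi\Phi(f_r(\theta))\,b(r)\,dr\lesssim\Lambda S_M(\theta)$.*

*Proof.* Use the coordinate $u=V(r)$, and let $\bar u=\min\{u,1-u\}$. Then $dM=(w/A)\,du$. The function $A\circ V^{-1}$ is nonnegative, and it is concave because its derivative is $(d-1)\cot r$. It follows that, within distance $\bar u/2$ of $u$, the density $w/A$ is at least a constant times its value at $u$.

Put $\tau=|F(r)-H(r)|$ and $\ell=\min\{\tau,\bar u\}/(2\Lambda)$. The function $H$ is $\Lambda$-Lipschitz in $u$. If $F(r)>H(r)$, the first integrand of (9) is at least $\tau/2$ when the lower variable is $u$ and the upper one lies in $[u,u+\ell]$. If $F(r)<H(r)$, the second integrand is at least $\tau/2$ when the upper variable is $u$ and the lower one lies in $[u-\ell,u]$. Since $w^2\ge1/(4\bar u)$,
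$$S_M\gtrsim\int_0^\pi\tau\ell\,\frac{w^2}A\,dr\gtrsim\frac1\Lambda\int_0^\pi\min\Big\{\frac{\tau^2}{\bar u},\tau\Big\}\frac{dr}A\ge\frac1\Lambda\int_0^\pi\Phi(f_r)\,b\,dr.\qquad\square$$

Let $P_t$ be the heat semigroup, and let $k_t$ be the density of $P_t(\mu-\nu)$. Heat smoothing is a standard way to relate transport to divergences [Luise and Savaré, 2021]. Here it is useful because the heat kernel is a mixture of caps.

**Lemma 2.** *If $\Psi\ge0$ is convex and $\Psi(0)=0$, then*
$$\int_0^\infty\Psi(k_t(\theta))\,dt\le\int_0^\pi\Psi(f_r(\theta))\,(1-V)\,b\,dr .$$

*Proof.* The heat kernel $p_t(r)$ of the sphere decreases with the distance $r$ [Cheeger and Yau, 1981]. Thus $k_t=\int_0^\pi f_r\,(-p_t'V)\,dr$, where the weight is nonnegative and has total mass $1-p_t(\pi)\le1$. The heat equation gives $\partial_t\int_0^rp_tA=Ap_t'(r)$, and hence $\int_0^\infty(-p_t'(r))\,dt=(1-V)/A$. Apply Jensen's inequality and integrate in $t$. $\square$

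We use the theorem of [McCann, 2001] in the following form. Since $\nu\ll\sigma$, there are a continuous function $\chi$ and a potential
$$\varphi(x)=\max_y\{-\chi(y)-\varrho(x,y)^2/2\}$$
such that $T(x)=\exp_x\nabla\varphi(x)$ transports $\nu$ optimally to $\mu$. For $\nu$-almost every $x$, the maximum is attained at $T(x)$, and $|\nabla\varphi(x)|=\varrho(x,Tx)$.

Consequently $\varphi(Tx)\ge-\chi(Tx)=\varphi(x)+\varrho(x,Tx)^2/2$. Put $h_t=-\Delta P_t\varphi$. Differentiating $\int P_{2t}\varphi\,d(\mu-\nu)$ in $t$ gives
$$\tfrac12W^2\le\int\varphi\,d(\mu-\nu)=2\int_0^\infty\!\!\int h_tk_t\,d\sigma\,dt .\tag{10}$$

Each function $\varrho(\cdot,y)^2/2$ has second derivative at most $1$ along unit-speed geodesics. So $\Delta\varphi\ge-d$ as a distribution, and $h_t\le d$. The spectral theorem gives
$$\int_0^\infty\|h_t\|_2^2\,dt=\tfrac12\|\nabla\varphi\|_2^2\le\tfrac12\Lambda W^2.$$

Since $k_t\ge-\Lambda$, there are only two cases:

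- If $|k_t|\le\Lambda$, then $h_tk_t\le h_t^2/(4\Lambda)+2\Lambda^2\Phi(k_t)$.
- If $k_t>\Lambda$, then $h_tk_t\le dk_t\le2d\,\Phi(k_t)$.

Substituting into (10), absorbing the term $W^2/4$, and applying Lemmas 2 and 1, we obtain
$$W^2\lesssim(\Lambda^2+d)\int_0^\infty\!\!\int\Phi(k_t)\,d\sigma\,dt\lesssim\Lambda(\Lambda^2+d)\,D^2 .$$
If $\mu\le\Lambda\sigma$, the second case never occurs and the term $d$ disappears. $\square$

### A.3 Upper Bound in Theorem 1

For $0<a\le\pi/4$, let $M^{[a]}$ be $M$ with its argument clipped to $[a,\pi-a]$. Differentiate along the geodesic from $x$ to $y$. A uniform unit tangent vector has mean square $1/d$ in any fixed direction, so
$$\int|M^{[a]}_\theta(x)-M_\theta^{[a]}(y)|^2d\sigma(\theta)\le\frac{\varrho(x,y)^2}d\int_a^{\pi-a}w^2A\,dr\le\frac{\varrho(x,y)^2}2\log\frac\pi a .\tag{11}$$
The last step uses $V(a)\ge(a/\pi)^d$, from (6).

Up to an additive constant, $M$ is the sum of $M^{[\pi/4]}$, the polar profile $N(r)=M(\min\{r,\pi/4\})$, and the mirror image of $N$. By (11), the first of these contributes at most $CW$. The other two contribute equally. It therefore suffices to bound $D_N$. Define
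$$J=\int_0^{\pi/4}\!\!\int\Phi(f_r)\,d\sigma\,\frac rd\,dr .$$

**Lemma 3.** *If $\nu$ is $\Lambda$-regular, then $D_N^2\lesssim W^2+\Lambda^3J$.*

*Proof.* We split (9), in which now $s\le r\le\pi/4$. On this range $b(r)\lesssim r/d$ and $Vw^2\le1$.

*First integrand, $r>2s$.* Let $\gamma$ be an optimal coupling of $\mu$ and $\nu$. Then
$$(F(s)-H(r))_+\le\gamma\{(x,y):x\in B(\theta,s),\ \varrho(x,y)>r/2\}.$$
The average of the right side over $\theta$ is $V(s)\,\gamma\{\varrho>r/2\}$. By (8), this part contributes $O(W^2)$.

*First integrand, $r\le2s$.* Fix $s$ with $\tau=F(s)-H(s)>0$. The integrand is at most $\tau$, and it vanishes when $V(r)-V(s)>\Lambda\tau$. Since $w/A$ decreases, the remaining values of $r$ have $dM$-measure at most $\Lambda f_s\,w(s)b(s)$. By (6), that measure is also at most
$$Cw(s)\int_s^{2s}(s/r)^{3d/8}dr\lesssim w(s)\,s/d.$$
Integrating against $dM(s)$ bounds this part by $C\Lambda\int\Phi(f_s)(s/d)\,ds$.

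*Second integrand.* Fix $r$ with $\tau=H(r)-F(r)>0$. The integrand is at most $\tau$, and it vanishes when $V(r)-V(s)>\Lambda\tau$. If $|f_r|\le1/(2\Lambda)$, the remaining values of $s$ satisfy $V(s)\ge V(r)/2$. There $w/A=wb/V$ is at most a constant times its value at $r$, so the inner integral is $O(\Lambda f_r^2Vwb)$. Otherwise we use $H(s)\le\Lambda V(s)$, and (7) bounds the inner integral by $C\Lambda Vwb$. In both cases, multiplying by $w(r)$ gives $O(\Lambda^3\Phi(f_r)\,r/d)$. $\square$

It remains to prove $J\lesssim\Lambda W^2$. Estimating each scale separately would lose a logarithm. The next three lemmas provide the cancellation between scales.

Let $K_r$ be the self-adjoint operator that averages over caps of radius $r$. It multiplies spherical harmonics with eigenvalue $\lambda=k(k+d-1)$ by a number $m_\lambda(r)$.

**Lemma 4.** *There is an absolute $c_0\in(0,1]$ such that, for $r\le\pi/4$,*
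$$|m_\lambda(r)|\lesssim(1+c_0\lambda r^2/d^2)^{-(d+1)/4}.$$

*Proof.* For $k\le1$ the right side is bounded below, so let $k\ge2$. Let $p$ be the zonal harmonic with $p(0)=1$, so that $(Ap')'=-\lambda Ap$. Set $y=-d\,p'/(\lambda\sin r)$. Then $m_\lambda=y\sin r/(d\,b)$, and (5) gives $|m_\lambda|\le|y|$. Differentiating the Gegenbauer equation gives
$$y''+2\alpha\cot r\,y'+\lambda'y=0,\qquad y(0)=1,\quad y'(0)=0,$$
with $\alpha=(d+1)/2$ and $\lambda'=\lambda-d\ge\lambda/2$. The energy $y^2+y'^2/\lambda'$ is nonincreasing on $[0,\pi/2]$. Put $\xi=\lambda r^2/d^2$.

*Small $\xi$.* Define $r_1$ by $\tan r_1=\alpha/\sqrt{\lambda'}$. The function $u=-y'/y$ satisfies $u(0)=0$ and
$$u'=\lambda'+u^2-2\alpha u\cot r.$$
It cannot reach $\sqrt{\lambda'}$ before $r_1$, since its derivative there would be negative. Hence $y>0$ on $[0,r_1]$. Also $(u\sin^{2\alpha}r)'\ge\lambda'\sin^{2\alpha}r$, so $u\ge\lambda'\sin r/(d+2)$. On $[0,r_1]$, the energy is therefore at most $2y^2\le2e^{-c\lambda r^2/d}$. If $r_1<r\le\pi/4$, then $\lambda r_1^2\gtrsim d^2$. Monotonicity of the energy now gives
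$$|y(r)|\le\sqrt2\,e^{-cd\min\{\xi,1\}}.\tag{12}$$

*Large $\xi$.* We use Sonin's method [Szegő, 1975]. The function $z=y\sin^\alpha r$ solves $z''+Qz=0$, where
$$Q=\lambda'+\alpha^2-\alpha(\alpha-1)/\sin^2r$$
is increasing. So $z^2+z'^2/Q$ is nonincreasing wherever $Q>0$.

Suppose $\sin r\ge2\alpha/\sqrt{\lambda'}$, and define $r_2\le r$ by $\sin r_2=2\alpha/\sqrt{\lambda'}$. At $r_2$ we have $Q\ge\frac34\lambda'$, $|z|\le\sin^\alpha r_2$ and $|z'|\le\frac32\sqrt{\lambda'}\sin^\alpha r_2$. Therefore
$$|y(r)|\le2\Big(\frac{2\alpha}{\sqrt{\lambda'}\sin r}\Big)^{\alpha}\le2(C_1/\xi)^{(d+1)/4}.\tag{13}$$
For smaller $r$, (13) is trivial because $|y|\le1$. Use (12) when $\xi\le2C_1$, and (13) otherwise. $\square$

For a measurable tangent field $v$, define the Taylor remainder
$$\mathcal R\psi(x)=\psi(\exp_xv(x))-\psi(x)-v(x)\cdot\nabla\psi(x).$$
In the next two lemmas, $E$ is a set on which $|v|\le\delta\le1$.

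**Lemma 5.** *Let $\psi$ be a sum of harmonics with $\lambda\le\omega^2$, and put $t=\omega\delta$. Then*
$$\|\mathcal R\psi\|_{L^2(E)}\le2(1+15t/d)^{d/2}\|\psi\|_2 .$$
*If $t\le1$, then also $\|\mathcal R\psi\|_{L^2(E)}\le t^2\|\psi\|_2$.*

*Proof.* Let $\Omega_i$ run over the rotation fields $x_a\partial_{a'}-x_{a'}\partial_a$ with $a<a'$. They are skew-adjoint, they commute with $\Delta$, and $\sum_i\Omega_i^2=\Delta$. Thus
$$\psi_j=\Big(\sum_{i_1,\dots,i_j}|\Omega_{i_1}\cdots\Omega_{i_j}\psi|^2\Big)^{1/2}\quad\text{satisfies}\quad\|\psi_j\|_2\le\omega^j\|\psi\|_2.$$
Every unit-speed geodesic is an orbit of some $\sum_i\beta_i\Omega_i$ with $\sum_i\beta_i^2=1$. So $\psi_j$ bounds the $j$-th derivative of $\psi$ along geodesics. The Taylor series gives
$$\|\mathcal R\psi\|_{L^2(E)}\le(e^t-1-t)\|\psi\|_2.$$
This proves both claims for $t\le d$, where $e^t\le(1+7t/d)^{d/2}$.

For $t>d$, put $a=d/\omega<\delta$ and $\psi^*=\sum_ja^j\psi_j/j!$. Then $\|\psi^*\|_2\le e^d\|\psi\|_2$, and $|\psi(y)|\le\psi^*(z)$ whenever $\varrho(y,z)\le a$. For $x\in E$, this gives
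$$|\psi(\exp_xv)|^2\le V(a)^{-1}\int_{B(x,a+\delta)}(\psi^*)^2\,d\sigma.$$
Integrating in $x$ and using (6),
$$\|\psi(\exp v)\|_{L^2(E)}\le e^d(1+t/d)^{d/2}\|\psi\|_2\le(15t/d)^{d/2}\|\psi\|_2.$$
The other two terms of $\mathcal R\psi$ contribute at most $(1+t)\|\psi\|_2$, and $1+t\le(1+15t/d)^{d/2}$. $\square$

**Lemma 6.** *There is an absolute $\varepsilon_0\in(0,1]$ such that, if $r\le\pi/4$ and $\varepsilon:=\delta\sqrt d/r\le\varepsilon_0$, then every spherical polynomial $h$ satisfies*
$$\|\mathcal R(K_rh)\|_{L^2(E)}\lesssim\varepsilon^{3/2}\|h\|_2 .$$

*Proof.* Assume $\|h\|_2=1$. Write $h=\sum_{j\ge0}h_j$, where $h_0$ contains the eigenvalues $\lambda\le d/r^2$ and, for $j\ge1$, $h_j$ contains those in $(4^{j-1}d/r^2,\,4^jd/r^2]$. Put $z_j=c_04^{j-1}/d$. Lemma 4 gives
$$\|K_rh_j\|_2\lesssim(1+z_j)^{-(d+1)/4},$$
and Lemma 5 applies to $K_rh_j$ with $t_j=2^j\varepsilon$.

Suppose $t_j\le1$. Bernoulli's inequality gives $(1+z_j)^{(d+1)/4}\ge(1+dz_j/3)^{3/4}\gtrsim2^{3j/2}$. These blocks contribute at most
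$$C\sum_{2^j\le1/\varepsilon}2^{j/2}\varepsilon^2\lesssim\varepsilon^{3/2}.$$

Suppose $t_j>1$. Put $\beta=900\varepsilon^2/c_0$, and choose $\varepsilon_0$ so that $\beta\le1/2$. By Cauchy–Schwarz,
$$(1+15t_j/d)^2\le(1+1/d)(1+225t_j^2/d)=(1+1/d)(1+\beta z_j).$$
So block $j$ contributes at most a constant times
$$\Pi_j=\Big(\frac{1+\beta z_j}{1+z_j}\Big)^{d/4}(1+z_j)^{-1/4}.$$

- If $z_j\le1$, the fraction is at most $1-z_j/4$, so $\Pi_j\le\exp(-c_04^{j-3})$.
- If $z_j>1$, the fraction is at most both $3/4$ and $226t_j^2/z_j$, so $\Pi_j\lesssim(3/4)^{(d-2)/4}\,t_jz_j^{-3/4}$.

Since $(3/4)^{d/4}d^{3/4}$ is bounded, both cases give $\Pi_j\lesssim t_j2^{-3j/2}=\varepsilon2^{-j/2}$. The sum over $2^j>1/\varepsilon$ is $O(\varepsilon^{3/2})$. $\square$

**Lemma 7.** *If $\nu\le\Lambda\sigma$, then $J\lesssim\Lambda W^2$.*

*Proof.* Take $v=\nabla\varphi$ from Section A.2, so that $\int|v|^2d\nu=W^2$. For $\delta\in2^{\mathbb Z}$, let $E_\delta=\{\delta/2<|v|\le\delta\}$. Put $\delta_r=\varepsilon_0r/\sqrt d$. For a spherical polynomial $h$,
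$$\int hf_r\,d\sigma=\int v\cdot\nabla K_rh\,d\nu+\sum_{\delta\le\delta_r}\int_{E_\delta}\mathcal R(K_rh)\,d\nu+\sum_{\delta>\delta_r}\int_{E_\delta}\mathcal R(K_rh)\,d\nu .$$
We represent these three functionals of $h$ by functions $f_r^{(1)},f_r^{(2)},f_r^{(3)}$.

*Linear term.* Let $(e_i)$ be an orthonormal basis of nonconstant harmonics with eigenvalues $\lambda_i$, and let $a_i=\int v\cdot\nabla e_i\,d\nu$. The fields $\nabla e_i/\sqrt{\lambda_i}$ are orthonormal, so $\sum_ia_i^2/\lambda_i\le\Lambda W^2$. We have $\|f_r^{(1)}\|_2^2=\sum_im_{\lambda_i}(r)^2a_i^2$, and Lemma 4 gives
$$\int_0^{\pi/4}m_\lambda(r)^2\,\frac rd\,dr\lesssim\frac{d}{c_0(d-1)\lambda}\lesssim\frac1\lambda .$$
Hence $\int\|f^{(1)}_r\|_2^2\,(r/d)\,dr\lesssim\Lambda W^2$.

*Short displacements.* By Lemma 6 and Cauchy–Schwarz,
$$\|f_r^{(2)}\|_2^2\lesssim\Lambda\Big(\sum_{\delta\le\delta_r}\nu(E_\delta)^{1/2}\big(\tfrac{\delta\sqrt d}r\big)^{3/2}\Big)^2\lesssim\Lambda\sum_{\delta\le\delta_r}\nu(E_\delta)\big(\tfrac{\delta\sqrt d}r\big)^{5/2}.$$
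Since $\int_{\delta\sqrt d}^\infty(\delta\sqrt d/r)^{5/2}(r/d)\,dr=2\delta^2$, we get $\int\|f_r^{(2)}\|_2^2\,(r/d)\,dr\lesssim\Lambda W^2$.

*Long displacements.* The third functional is represented by $f_r^{(3)}=f_r-f_r^{(1)}-f_r^{(2)}$. Suppose $|h|\le1$. Then $|K_rh|\le1$. Moving the center of a cap in a unit direction $e$ moves its boundary point in direction $\omega$ with normal speed $\langle\omega,e\rangle$. Therefore
$$|\nabla K_rh|\le\frac1{b\sqrt d}\le\frac{\sqrt d}{\sin r}.$$
So $|\mathcal R(K_rh)|\lesssim\sqrt d\,|v|/r$ wherever $|v|>\delta_r/2$. Polynomials are uniformly dense in the continuous functions, so duality gives
$$\int\|f_r^{(3)}\|_1\frac rd\,dr\lesssim\int\!\!\int_0^{2\sqrt d|v|/\varepsilon_0}\frac{|v|}{\sqrt d}\,dr\,d\nu\lesssim W^2 .$$

The lemma follows from $\Phi(f_r)\lesssim|f_r^{(1)}|^2+|f_r^{(2)}|^2+|f_r^{(3)}|$. $\square$

Lemmas 3 and 7 give $D^2\lesssim\Lambda^4W^2$. This completes the proof of Theorem 1. $\square$

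### A.4 Proof of Theorem 2

We may assume $a_2=1$ and $d\ge5$. We may also take $g$ left-continuous, since changing it on a countable set does not affect $D_g$. Put $G=g\circ V^{-1}$. Oscillating densities limit the growth of $G$, and this limit makes $D_g$ small on empirical measures.

**Step 1: oscillating densities.** Let $\bar x=(x_1,x_2)$, with polar angle $\vartheta(x)$. Fix a small absolute constant $c_1$. For $r\le c_1$, put
$$k=\lfloor c_1/r\rfloor,\qquad\mu=(1+\sin k\vartheta)\,\sigma.$$
Moving mass within each period of $\vartheta$ gives $W_2^2(\mu,\sigma)\le(2\pi/k)^2\int|\bar x|^2d\sigma\lesssim r^2/d$.

The poles with $|\bar\theta|\ge d^{-1/2}$ and $\sin k\vartheta(\theta)\ge\frac12$ have measure $\frac13(1-1/d)^{(d-1)/2}\ge\frac15$. Fix such a pole. Let $x=\cos s\,\theta+\sin s\,\omega$, where $s\le r$ and $\omega$ is a uniform unit tangent vector. The angle between $\bar x$ and $\bar\theta$ is at most $\pi\tan s\,|\bar\omega|/|\bar\theta|$, and $\mathbb E|\bar\omega|\le\sqrt{2/d}$. For small $c_1$, this gives
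$$\mathbb E|\sin k\vartheta(x)-\sin k\vartheta(\theta)|\le\tfrac14.$$
Hence $F(s)\ge\frac54V(s)$ for all $s\le r$. Comparing quantiles and using $D_g\le W_2$, we obtain
$$\int_0^{V(r)}\big(G(5u/4)-G(u)\big)^2du\lesssim r^2/d\qquad(r\le c_1).\tag{14}$$

Choose $r_0\in[c_1/2,c_1]$ such that $g$ is continuous at $r_0$ and $\pi-r_0$. Put
$$u_j=(4/5)^jV(r_0),\qquad r_j=V^{-1}(u_j),\qquad\eta_j=G(u_j)-G(u_{j+1}).$$
For $u\in[u_{j+2},u_{j+1}]$, we have $\eta_j\le G(25u/16)-G(u)$. Splitting this increment at $5u/4$ and applying (14) gives
$$\sum_{i\ge j}u_i\eta_i^2\lesssim r_j^2/d .\tag{15}$$

**Step 2: empirical measures.** Let $\mu$ be the empirical measure of $n$ independent uniform points, and define $s_n$ by $V(s_n)=1/(2n)$. At least half of $\sigma$ lies farther than $s_n$ from the sample, so $W_2^2(\mu,\sigma)\ge s_n^2/2$.

Let $u=V(s)\le v=V(r)$ and $\kappa(v)=\min\{1,(nv)^{-1/2}\}$. The variables $nF(s)$ and $nF(r)$ are binomial, and
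$$\mathbb E\big[(F(s)-v)_++(u-F(r))_+\big]\lesssim u\,\kappa(v).$$
Indeed, each term has mean at most $\min\{u,\sqrt{v/n}\}$, which suffices when $v\le2u$. When $v>2u$, the variance bounds each mean by $4u/(nv)$.

Let $g_N(r)=g(\min\{r,r_0\})$. By (9),
$$\mathbb E\,D_{g_N}^2\lesssim\sum_{i\ge j}u_i\eta_i\eta_j\,\kappa(u_j)\lesssim\sum_ju_j\eta_j^2\,\kappa(u_j).$$
Here we used $u_i\eta_i\eta_j\le(4/5)^{(i-j)/2}(u_i\eta_i^2+u_j\eta_j^2)$ and $\kappa(u_j)\le\kappa(u_i)$.

By (15), the terms with $u_j\le1/(2n)$ sum to $O(s_n^2/d)$. For the others, (6) gives $r_j\lesssim s_n(2nu_j)^{1/d}$. By (15) again, they sum to at most
$$C\,\frac{s_n^2}d\sum_{2nu_j>1}(2nu_j)^{2/d-1/2}\lesssim\frac{s_n^2}d .$$

The part of $g$ near $\pi$ is handled by applying the same argument to $r\mapsto-g(\pi-r)$. The middle part is bounded, so it contributes $O_{g,d}(n^{-1/2})$ to the expected square. This is $o(s_n^2)$ because $d\ge5$. For large $n$, some sample therefore satisfies $D_g\lesssim W_2/\sqrt d$, and so $a_1\lesssim d^{-1/2}$. $\square$

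### A.5 Proof of Proposition 1

The map sending $\mu$ to the function $(\theta,U)\mapsto M(F^{-1}(U))$ is an isometry into $L^2(\mathbb S^d\times(0,1))$. Rotation invariance is immediate, and definiteness follows from (3).

**Upper bound.** Apply (11) with $a=\varrho(x,y)/4$, and bound the two clipped tails by (8). This gives
$$\int|M_\theta(x)-M_\theta(y)|^2d\sigma(\theta)\lesssim\varrho(x,y)^2\log\frac{2\pi}{\varrho(x,y)}.$$
Integrate against an optimal coupling, and use the concavity of $s\mapsto s\log(4\pi^2/s)$.

**Lower bound.** We test against a function with bounded Hessian, in the spirit of [Bołbotowski and Bouchitté, 2025]. A coupling that is optimal for the squared Euclidean cost is supported in the subdifferential of a convex function on $\mathbb R^{d+1}$. Let $\Gamma$ be the Moreau envelope of that function, and set
$$\psi(z)=\tfrac12\Gamma(2z)-\tfrac12|z|^2.$$
Then $\nabla\psi$ is $1$-Lipschitz, and $\nabla\psi(\frac{x+y}2)=\frac{y-x}2$ for coupled pairs $(x,y)$. Integrating along the segment from $x$ to $y$ gives
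$$\psi(y)-\psi(x)\ge|x-y|^2/4\ge\varrho(x,y)^2/\pi^2.$$

On the unit ball $|\nabla\psi|\le3$, so the spherical Laplacian of $\psi$ is bounded by $4d$. Differentiating $\int P_t\psi\,d(\nu-\mu)$ and applying Lemma 2 with $\Psi=|\cdot|$, we get
$$W^2\lesssim d\int_0^\infty\|k_t\|_1\,dt\le d\int\!\!\int_0^\pi|F-H|\,\frac{1-V}A\,dr\,d\sigma .$$

Let $\zeta(r)=\sin r/\sqrt{d\,V(r)}$ on $(0,\pi/2]$, extended symmetrically about $\pi/2$. By (5), $(1-V)/A\lesssim\zeta w$ and $\int_0^\pi\zeta^2A\,dr\le2$. By (6), $\zeta$ decreases toward $\pi/2$, so its maximum on an interval is attained at an endpoint. The inner integral is therefore at most
$$C\,\mathbb E\Big|\int_X^Y\zeta\,dM\Big|\le C\,\mathbb E\big[(\zeta(X)+\zeta(Y))\,|M(X)-M(Y)|\big].$$
When $\theta\sim\sigma$, both $X$ and $Y$ have density $A$. Cauchy–Schwarz gives $W^2\lesssim d\,D$. $\square$

### A.6 Proof of Proposition 2

Given $x$, the direction in Definition 3 has density $M_\theta(x)^2/Z$. This proves the formula for $q$. Since $q>0$ almost everywhere, (4) is unbiased. Moreover,
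$$S_M(\theta)\le2\int M_\theta^2\,d(\mu+\nu)=4Zq(\theta).$$
Each summand thus lies in $[0,4Z]$ and has variance at most $4ZD^2$. The error bound follows from $Z\lesssim(\log d)/d$ and Theorem 1.

Finally, suppose $\mu(\{x\})=m>0$. Comparing second moments gives
$$\sqrt{S_M(\theta)}\ge\sqrt m\,|M_\theta(x)|-\sqrt{\Lambda Z}.$$
For fixed $d\ge3$, $|M(r)|$ has order $r^{1-d/2}$ as $r\to0$. The integral $\int_0r^{4-2d}\,r^{d-1}dr$ diverges when $d\ge4$, so $\int S_M^2\,d\sigma=\infty$. $\square$
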